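\documentclass[a4paper, 12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\state}{\varphi}

\title[On the characterization of free Poisson thinning]{An elementary proof of a characterization result on free Poisson thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\fp$ and $\fb$ be free variables such that $\fp$ has positive mean and $\fp\fb$ is free from $\fp(1-\fb)$. Mukherjee showed that if $\fb$ is Bernoulli with parameter in $(0,1)$, then $\fp$ is free Poisson with rate $1$, and that if $\fp$ is free Poisson with rate $1$, then all the moments of $\fb$ are equal. We obtain both statements by cancelling a factor in a single identity. The identity is derived from the definition of freeness by a resolvent factorization due to Haagerup, with no mixed free cumulants, Kreweras complements or induction. The corresponding classical theorem follows from a cancellation of the same kind.
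\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Toss a coin an independent random number $N$ of times, write $X_i \in \{0,1\}$ for the outcome of the $i$-th toss, and put $S_N = X_1 + \cdots + X_N$. When $N$ is Poisson, the number of heads $S_N$ is independent of the number of tails $N - S_N$. This is \textit{Poisson thinning}. Mukherjee \cite{Muk} studied a free version, in which $N$ and the coin become free variables $\fp$ and $\fb$, and the two counts become $\fp\fb$ and $\fp(1-\fb)$.

The main characterization result of \cite{Muk} (Theorem~4.4 there, Theorem~\ref{thm:free} below) says roughly the following. Suppose that $\fp$ has positive mean and that $\fp\fb$ and $\fp(1-\fb)$ are free. Then (a) a non-degenerate Bernoulli $\fb$ forces $\fp$ to be free Poisson with rate $1$, and (b) a free Poisson $\fp$ with rate $1$ forces all the moments of $\fb$ to be equal. The proof in \cite{Muk} rests on two theorems from the combinatorial theory of freeness \cite{NS}: the vanishing of mixed free cumulants, and the formula for the free cumulants of products in terms of Kreweras complements. From these, (a) is obtained by an induction, and (b) by way of a free analogue of Craig's theorem.

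The proof given here uses neither theorem and treats (a) and (b) together. Assume, as we may by symmetry, that $\state(\fb) \ne 0$, where $\state$ is the state. We show that suitable resolvents $U$ of $\fp$ and $V$ of $\fb$ satisfy
\begin{equation}\label{eq:key}
    \state(U\fp) \cdot \state\big(V(1-\fb)\big) = \state(\fp)\state(U)^2 \cdot \state(1-\fb).
\end{equation}
The factors to the left of the dots agree exactly when $\fp$ is free Poisson with rate $1$. The factors to the right of the dots agree exactly when all the moments of $\fb$ are equal. Thus each half of the theorem is a cancellation. The classical counterpart (Theorem~4.1 of \cite{Muk}, Theorem~\ref{thm:classical} below) follows from an identity of the same shape.

The ingredients of \eqref{eq:key} have earlier sources. The factorization in Lemma~\ref{lem:resolvent} is the device by which Haagerup \cite{Haa} proved that the $S$-transform is multiplicative, and the lemma itself is a formal version of Biane's subordination theorem \cite{Bia}. We prove it in full. Testing against a resolvent is also the method of the work on dual Lukacs regressions by Szpojankowski and Weso{\l}owski \cite{SW1, SW2} and by Ejsmont, Franz and Szpojankowski \cite{EFS}. Those papers consider positive operators in a tracial von Neumann algebra, and characterize free Poisson and free binomial laws by solving a pair of regression equations. In that setting, equation (37) of \cite{SW2} is equivalent to \eqref{eq:key} after a change of variables. What we add is the observation that this one equation, written as a product, contains both halves of Mukherjee's theorem, and that it can be reached in a few lines without positivity or traciality.

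Section~\ref{sec:prelim} fixes terminology, Section~\ref{sec:thinning} contains the resolvent computation, and the characterization results are proved in Section~\ref{sec:characterization}.

\section{Basic concepts from free probability}\label{sec:prelim}
Throughout, $(\cA, \state)$ is a \textit{non-commutative probability space}: $\cA$ is a unital complex algebra and $\state$ is a linear functional on it with $\state(1) = 1$. If $\cA$ is a $*$-algebra and $\state(\fa^*\fa) \ge 0$ for every $\fa$, one speaks of a \textit{$*$-probability space}, and $\state$ is \textit{faithful} if equality holds only for $\fa = 0$. An element $\fa$ is \textit{centered} if $\state(\fa) = 0$. We write $\cA_{\fa}$ for the unital algebra generated by $\fa$.

\subsection{Free independence}
Two elements $\fp$ and $\fb$ are \textit{free} if $\state(\fw) = 0$ for every non-empty product $\fw$ of centered factors taken alternately from $\cA_{\fp}$ and $\cA_{\fb}$. If such a product $\fw$ begins and ends in $\cA_{\fp}$, then
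\begin{equation}\label{eq:ends}
    \state(\fd\,\fw\,\fd') = 0 \qquad \text{for all } \fd, \fd' \in \cA_{\fb},
\end{equation}
as one sees by splitting each of $\fd, \fd'$ into a scalar and a centered part. The case $\fw = \fa - \state(\fa)$ gives the product rule $\state(\fa\fd) = \state(\fa)\state(\fd)$ for $\fa \in \cA_{\fp}$ and $\fd \in \cA_{\fb}$.

\subsection{Formal power series}
We use formal power series in a central indeterminate $z$, and apply $\state$ to them coefficientwise. By multilinearity, \eqref{eq:ends} and the product rule remain true for series with coefficients in the respective algebras. A scalar series $u = u_1 z + u_2 z^2 + \cdots$ with $u_1 \ne 0$ is said to have \textit{order one}. It has a compositional inverse, again of order one. In particular, one may compare coefficients in an identity $\sum_n c_n u^n = \sum_n c_n' u^n$.

\section{Free Poisson thinning}\label{sec:thinning}
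Let $\fp, \fb \in \cA$. For scalar series $u$ and $v$ of order one, consider the resolvents
\[
    U = (1 - u\fp)^{-1} = \sum_{n \ge 0} u^n \fp^n, \qquad V = (1 - v\fb)^{-1} = \sum_{n \ge 0} v^n \fb^n.
\]

The variable $\fp$ is \textit{free Poisson} with rate $1$ and jump size $\alpha > 0$ if $\state(\fp^n) = \alpha^n C_n$ for all $n$, where $C_n$ is the $n$-th Catalan number\footnote{The definition in \cite{Muk} asks that the free cumulants of $\fp$ be $\alpha^n$. This is the same condition: in the sum that defines free cumulants in terms of moments, each of the $C_n$ non-crossing partitions of $n$ points then contributes $\alpha^n$, and moments and free cumulants determine each other.}. In this case $\alpha = \state(\fp)$. The Catalan numbers are determined by $C_0 = 1$ and $C_{n+1} = \sum_{j=0}^n C_j C_{n-j}$. Hence, provided that $\state(\fp) > 0$,
\begin{equation}\label{eq:poisson}
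    \fp \text{ is free Poisson with rate } 1 \iff \state(U\fp) = \state(\fp)\state(U)^2.
\end{equation}

The variable $\fb$ is \textit{Bernoulli} with parameter $p \in [0,1]$ if $\state(\fb^n) = p$ for all $n \ge 1$. Since the coefficient of $v^n$ in $\state(V(1-\fb))$ is $\state(\fb^n) - \state(\fb^{n+1})$,
\begin{equation}\label{eq:bernoulli}
    \state(\fb^n) = \state(\fb) \text{ for all } n \ge 1 \iff \state\big(V(1-\fb)\big) = \state(1-\fb).
\end{equation}

For a good choice of $u$ and $v$, the resolvent of the thinned variable $\fp\fb$ is tied to $U$ and $V$.

\begin{lemma}\label{lem:resolvent}
Let $\fp$ and $\fb$ be free, with $\state(\fp) \ne 0$ and $\state(\fb) \ne 0$. Put $M = 1 + z$. There are scalar series $u, v, t$ of order one such that $\state(U) = \state(V) = M$, and such that $W = (1 - t\fp\fb)^{-1}$ satisfies
\[
    \state(W\fa\fd) = M^{-1}\state(U\fa)\,\state(V\fd) \qquad \text{for all } \fa \in \cA_{\fp},\ \fd \in \cA_{\fb}.
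\]
\end{lemma}
\begin{proof}
Let $u$ and $v$ be the compositional inverses of $\sum_{n \ge 1}\state(\fp^n)z^n$ and $\sum_{n \ge 1}\state(\fb^n)z^n$, and let $t = Muv/z$. Then $\state(U) = \state(V) = M$, so $U = M + z\xi$ and $V = M + z\eta$ with centered series $\xi \in \cA_{\fp}[[z]]$ and $\eta \in \cA_{\fb}[[z]]$. Since $uU\fp = U - 1 = z(1+\xi)$ and $v\fb V = V - 1 = z(1+\eta)$,
\[
    U(1 - t\fp\fb)V = (M + z\xi)(M + z\eta) - Mz(1+\xi)(1+\eta) = M - z\xi\eta.
\]
Taking inverses, we find that
\[
    W = V(M - z\xi\eta)^{-1}U = \sum_{k \ge 0} z^k M^{-k-1}\, V(\xi\eta)^k U.
\]
Write $U\fa = \state(U\fa) + \zeta$, where $\zeta \in \cA_{\fp}[[z]]$ is centered. Then
\[
    \state\big(V(\xi\eta)^k U\fa\fd\big) = \state(U\fa)\,\state\big(V(\xi\eta)^k\fd\big) + \state\big(V(\xi\eta)^k\zeta\,\fd\big).
\]
The second term on the right vanishes by \eqref{eq:ends}. For $k \ge 1$ so does the first, because $V(\xi\eta)^k\fd = V \cdot (\xi\eta)^{k-1}\xi \cdot \eta\fd$. Only $k = 0$ contributes, and it gives the stated formula.
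\end{proof}

\section{Characterization results}\label{sec:characterization}
\subsection{Classical probability}
The classical theorem is not needed for the free one, but it displays the cancellation in a familiar setting\footnote{Part (a) goes back to Moran \cite{Mor} and Chatterji \cite{Cha}. It already has short proofs, such as the one in \cite{AF}, and we claim no improvement on them. Nehring \cite{Neh} derives the point process version from Mecke's formula, which is close in spirit to the computation below.}.

\begin{theorem}[Theorem~4.1 of \cite{Muk}]\label{thm:classical}
Let $X_1, X_2, \ldots$ be i.i.d.\ real random variables with finite mean $p$. Let $N$ be independent of them, with values in $\{0, 1, 2, \ldots\}$ and $\P(N = 0) < 1$. Assume that $S_N = \sum_{i=1}^N X_i$ and $N - S_N$ are independent.
\begin{enumerate}
    \item[(a)] If $X_1$ is Bernoulli and $p \in (0,1)$, then $N$ is Poisson with a positive mean.
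    \item[(b)] If $N$ is Poisson, then $X_1$ is Bernoulli\footnote{The statement in \cite{Muk} has $p \in (0,1)$ in (b), while its proof gives $p \in [0,1]$. The latter is the correct range, as the constants $X_1 = 0$ and $X_1 = 1$ satisfy the hypotheses.}.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G(w) = \E w^N$ and $\lambda = \E N > 0$. In case (b), $\lambda$ is finite. It is also finite in case (a), because $G(1-p) > 0$ and, by independence,
\[
    \lambda(1-p)\,G(1-p) = \E\big[(N - S_N)\mathbf{1}_{\{S_N = 0\}}\big] = \E\big[N(1-p)^N\big] < \infty.
\]
Take $s$ negative in case (a) and purely imaginary in case (b), so that $|e^{sX_1}| \le 1$, and put $\psi = \E e^{sX_1}$. Independence gives $\E[e^{sS_N}(N - S_N)] = \E[e^{sS_N}]\,\E[N - S_N]$. Writing $N - S_N = \sum_{i=1}^N (1 - X_i)$ and conditioning on $N$ turns this into
\[
    G'(\psi) \cdot \E\big[e^{sX_1}(1 - X_1)\big] = \lambda G(\psi) \cdot (1-p).
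\]

(a) The factors to the right of the dots are equal and non-zero. Hence $G' = \lambda G$ on the range $(1-p, 1)$ of $\psi$. By analyticity and $G(1) = 1$, we get $G(w) = e^{\lambda(w-1)}$.

(b) The factors to the left of the dots are equal and non-zero. Hence, if $\nu$ is the law of $X_1$, the finite signed measure $(1-x)\,\nu(dx)$ has a constant Fourier transform. It is therefore a multiple of $\delta_0$, and $\nu$ is carried by $\{0,1\}$.
\end{proof}

\subsection{Free probability}
In the free setting, the resolvent $W$ plays the part of $e^{sS_N}$, and Lemma~\ref{lem:resolvent} plays the part of conditioning on $N$.

\begin{theorem}[Theorem~4.4 of \cite{Muk}]\label{thm:free}
Let $\fp$ and $\fb$ be free elements of a non-commutative probability space $(\cA, \state)$, and assume that $\fp\fb$ is free from $\fp(1-\fb)$.
\begin{enumerate}
    \item[(a)] If $\state(\fp) > 0$ and $\fb$ is Bernoulli with parameter $p \in (0,1)$, then $\fp$ is free Poisson with rate $1$ and jump size $\state(\fp)$.
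    \item[(b)] If $\fp$ is free Poisson with rate $1$, then $\state(\fb^n) = \state(\fb)$ for every $n \ge 1$. When these are the moments of a probability measure $\nu$ on $\R$, the variable $\fb$ is Bernoulli with parameter $\nu(\{1\})$. When $(\cA, \state)$ is a $*$-probability space, $\state$ is faithful and $\fb = \fb^*$, the variable $\fb$ is a projection.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts $\state(\fp) > 0$. Suppose first that $\state(\fb) \ne 0$, and take $U, V, W$ from Lemma~\ref{lem:resolvent}. The coefficients of $W$ are polynomials in $\fp\fb$, so the product rule, used for each of the two free pairs, gives
\[
    \state\big(W\fp(1-\fb)\big) = \state(W)\,\state(\fp)\,\state(1-\fb).
\]
By the lemma, the left side equals $M^{-1}\state(U\fp)\,\state(V(1-\fb))$, and $\state(W) = M = \state(U)$. This proves \eqref{eq:key}:
\[
    \state(U\fp) \cdot \state\big(V(1-\fb)\big) = \state(\fp)\state(U)^2 \cdot \state(1-\fb).
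\]

(a) By \eqref{eq:bernoulli}, the factors to the right of the dots both equal $1 - p \ne 0$. Cancel them and apply \eqref{eq:poisson}.

(b) By \eqref{eq:poisson}, the factors to the left of the dots are the same non-zero series. Cancel them and apply \eqref{eq:bernoulli}. In the remaining case $\state(\fb) = 0$, this argument applies to $1 - \fb$, since the hypotheses are symmetric in $\fb$ and $1 - \fb$. It shows that all the moments of $1 - \fb$ are $1$, so those of $\fb$ vanish by the binomial theorem.

The last two assertions follow as in \cite{Muk}. As the moments of $\fb$ are equal, $\state((\fb - \fb^2)^2) = 0$. Given $\nu$, this reads $\int (x - x^2)^2\,\nu(dx) = 0$, so $\nu$ is carried by $\{0,1\}$ and $\state(\fb) = \nu(\{1\})$. For self-adjoint $\fb$ and faithful $\state$, it gives $\fb = \fb^2$.
\end{proof}

\begin{remark}
When $\state(\fb) \ne 0$, the freeness of $\fp\fb$ and $\fp(1-\fb)$ entered only through the relations
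\[
    \state\big((\fp\fb)^n\,\fp(1-\fb)\big) = \state\big((\fp\fb)^n\big)\,\state\big(\fp(1-\fb)\big), \qquad n \ge 1.
\]
In that case Theorem~\ref{thm:free} holds under this weaker hypothesis.
\end{remark}

\begin{remark}
The proof of (a) gives $\state(\fp^n) = \state(\fp)^n C_n$ whenever $\state(\fp) \ne 0$ and the moments of $\fb$ have a common value $p \in \C \setminus \{0,1\}$. Proposition~4.5 of \cite{Muk} requires $p$ to avoid the zeros of all the polynomials $1 - x^n - (1-x)^n$, $n \ge 2$. For $\state(\fp) \ne 0$, only the zeros $0$ and $1$ need to be excluded.
\end{remark}

\end{document}
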